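# ON THE DESIGNS FOR WHICH STOCHASTIC APPROXIMATION IS OPTIMAL UNDER LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

A linear regression with $d$ coefficients and a spherical normal prior is to be estimated in one pass over $n\sim\tau d$ observations, with $o(d^2)$ bits of memory. The design vectors are independent, identically distributed, centered, isotropic and of nearly constant length. The error density is known, has finite Fisher information, and has a score which is monotone up to a bounded term. We prove that a transformed Robbins–Monro procedure has asymptotically the smallest risk of all such procedures, provided that no $o(d)$ bits can describe a positive fraction of a design vector. For normal errors this condition on the design is also necessary.

*Key words and phrases.* Robbins–Monro, transformation of observations, limited memory, information inequality, high-dimensional regression, universality.

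## 0. Summary

Stochastic approximation is compared with every one-pass procedure of subquadratic memory, whatever its form and its cost in computation. Under the assumptions above, the least attainable risk solves one differential equation, which is the same for all incompressible designs. No normality, symmetry or independence of the coordinates of the design is needed. If the design is compressible and the errors are normal, a better procedure is constructed. A minimax version is given for the case in which a normal pilot estimate replaces the prior.

## 1. Introduction

The procedure of Robbins and Monro [13] retains nothing but its current estimate. Anbar [3] and Abdelhamid [1] showed that, under suitable conditions, its asymptotic variance is least when each observation is first transformed by the score function of the errors. With one parameter the resulting variance is the information bound, so discarding the data costs nothing in the limit.

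This is no longer so when the number of parameters is comparable with the number of observations. It then makes sense to ask whether some quite different use of a small memory would do better. We study this in the linear case of the regression setting of Albert and Gardner [2]. Let

$$Y_i=\langle a_i,\theta\rangle+Z_i,\qquad i=1,\dots,n. \tag{1}$$

The $a_i$ are copies of a random vector $a$ in $\mathbb R^d$, the $Z_i$ have a fixed density $f$, and $\theta\sim N(0,I/d)$. All these variables are independent. Throughout, $d\to\infty$ and $n/d\to\tau\in(0,\infty)$.

A *procedure with $m$ bits* starts from a fixed state $S_0$ and has the form

$$S_i=\Phi_i(S_{i-1},a_i,Y_i),\qquad \hat\theta=\Phi(S_n), \tag{2}$$

where each $S_i$ takes at most $2^m$ values. The maps are arbitrary Borel functions. They may depend on $d$, $n$, $f$, the law of $a$ and an independent random seed. The risk is $E|\hat\theta-\theta|^2$.

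Let $f_v$ be the convolution of $f$ with $N(0,v)$. Put $\psi_v=-f_v'/f_v$ and $J(v)=\int\psi_v^2f_v$. Let $v(t)$ solve

$$\frac{d}{dt}\,\frac1{v(t)}=J(v(t)),\qquad v(0)=1, \tag{3}$$

and write $v_i=v(i/d)$. The *transformed Robbins–Monro (TRM) procedure* is

$$X_0=0,\qquad X_i=X_{i-1}+\frac{v_{i-1}}{d}\,\psi_{v_{i-1}}\big(Y_i-\langle a_i,X_{i-1}\rangle\big)\,b_i, \tag{4}$$

where $b_i=a_i$ if $d/2\le |a_i|^2\le 2d$, and $b_i=0$ otherwise. It does not use the law of $a$, and it can be run with $O(d\log d)$ bits.

Whether (4) is optimal is decided by

$$\beta_d(N)=\sup\ d^{-1}E\max_{k\le N}\langle a,e_k\rangle^2, \tag{5}$$

the supremum being over all unit vectors $e_1,\dots,e_N$. We call the design *incompressible* if $\beta_d(N_d)\to0$ whenever $\log N_d=o(d)$.

Suppose that the errors and the design satisfy Assumptions (A1)–(A3) below. Theorem 1 says that for an incompressible design the risk of (4) tends to $v(\tau)$, and no procedure with $o(d^2)$ bits has a smaller limiting risk. Theorem 2 says that for normal errors and any other design, some procedure with $o(d^2)$ bits does better along a sequence of dimensions. Thus, for normal errors, stochastic approximation can be improved exactly when a subquadratic memory can hold a rough copy of every design vector.

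Rules of the type (4), and equations of the type (3), are not new. They come from the theory of on-line learning; see Kinouchi and Caticha [7] and Opper [11]. Manoel, Krzakala, Tramel and Zdeborová [8] studied optimality, for normal designs, within the class of procedures which retain only posterior marginals.

Lower bounds against arbitrary procedures of bounded memory were given by Steinhardt and Duchi [16] for sparse regression and by Raz [12] for parities. The work closest to ours is that of Sharan, Sidford and Valiant [14] and the recent papers [9], [10]. The latter show that with a normal design, no errors and subquadratic memory, accuracy $\epsilon$ requires at least a constant times $d\log(1/\epsilon)$ observations. These results give orders of magnitude, and they reach accuracies much finer than ours. They do not give the exact risk, and the proofs in [9], [10], [14] use the normal law of the design.

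Two ideas are borrowed. The first is to bound the Fisher information of a message through the conditional expectation of the score, and then apply the van Trees inequality [5], as Barnes, Han and Özgür [4] do. The second is to divide the cost of a message among independent draws from the posterior, as in [10]. Lemma 4 puts such draws to a different use. It turns a message which is too informative into a short description of the design.

## 2. Preliminaries and assumptions

Put $\rho=-f'/f$ where $f>0$, and $\rho=0$ elsewhere.

ASSUMPTION (A1). *$f$ is absolutely continuous on the line, and $J(0)=\int\rho^2f<\infty$.*

ASSUMPTION (A2). *The set $\{f>0\}$ is an interval. For some constant $c_0$, a version of $\rho$ satisfies $\rho(y')\ge\rho(y)-c_0$ for all $y<y'$ in this interval.*

ASSUMPTION (A3). *$Ea=0$, $Eaa^T=I$, and $|a|^2/d\to1$ in probability.*

ASSUMPTION (A4). *The design is incompressible.*

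Assumptions (A1)–(A3) are in force from now on. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|W\|=(E|W|^2)^{1/2}$. Constants $C$ depend only on $f$ and $\tau$. The symbol $o(1)$ refers to $d\to\infty$ with all auxiliary parameters fixed.

Put $\ell=|a|^2/d$, $\omega=1\{1/2\le\ell\le2\}$ and $b=\omega a$. Since $E\ell=1$, we have $E|\ell-1|\to0$. The variable $|1-\omega\ell|$ is at most 1, tends to zero in probability, and dominates both $1-\omega$ and $\omega|\ell-1|$. Since $Ebb^T\le I$, every real random variable $W$ satisfies

$$|E(bW)|^2\le EW^2. \tag{6}$$

Suppose $W_i=W(u,a_i,Z_i)$, with $u$ independent of the pairs $(a_i,Z_i)$, and $B\le d$. Conditioning on $u$ and using (6) gives

$$\Big\|\sum_{i\le B}b_iW_i\Big\|^2\le(2Bd+B^2)EW_1^2\le3Bd\,EW_1^2. \tag{7}$$

If $\xi^0\sim N(0,v)$ is independent of $Z$, differentiation of the convolution gives

$$\psi_v(y)=E[\rho(Z)\mid \xi^0+Z=y]=v^{-1}E[\xi^0\mid\xi^0+Z=y]. \tag{8}$$

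Hence $J(v)\le J(0)$. For $t\le\tau+1$ the solution of (3) therefore stays in $[v_*,1]$, where $1/v_*=1+(\tau+1)J(0)$. All estimates below are uniform for $v$ in this interval.

Entropy and mutual information, in natural units, are denoted by $\mathcal H$ and $\mathcal I$. Besides the chain rule and data processing, we use the following standard facts.

- $\mathcal I(W;W')$ is at most the mean Kullback divergence of the law of $W'$ given $W$ from any fixed law.
- $\mathcal I(W_1,\dots,W_k;W)$ is at least $\sum_i\mathcal I(W_i;W)$ if the $W_i$ are independent. It is at most this sum if they are independent given $W$.
- An event which has probability at most $1/N$ under the product of the laws of $W$ and $W'$ has probability at most $(\mathcal I(W;W')+1)/\log N$ under their joint law.

The next statement combines the logarithmic Sobolev inequality [6] with the transportation inequality [17]. Its hypothesis says that $u$ has a density with logarithmic gradient $E[s\mid u]$.

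THEOREM (Gross, Talagrand). *Let $u,s$ be square integrable random vectors such that $E\operatorname{div}H(u)=-E\langle H(u),s\rangle$ for all smooth compactly supported vector fields $H$. For every $\sigma>0$, $u$ can be coupled with $u^0\sim N(0,\sigma^2I)$ so that $\|u-u^0\|\le\|u+\sigma^2s\|$.*

The first lemma contains all that we need about the errors.

LEMMA 1. *Let $v,w\in[v_*,1]$.*

(i) *$|\psi_v'|+|\psi_v''|\le C$, $\|\psi_v(Z)\|\le C$, and $|\psi_v-\psi_w|\le C|v-w|(1+|\psi_v|)$. In particular $J$ is Lipschitz on $[v_*,1]$, and (3) has a unique solution.*

(ii) *There is a Borel function $h(x,y)$, with $|h|\le C$, such that $x\mapsto h(x,y)f(y-x)$ is locally absolutely continuous with derivative*
$$f(y-x)\,[\rho(y-x)-\psi_v(y)+xh(x,y)/v].$$

(iii) *There is a density $f^*$ such that, for all $x$, the Kullback divergence of $f(\cdot-x)$ from $f^*$ is at most $C+|x|$.*

PROOF. Fix $y$. Let $\nu(x)$ be the density proportional to $f(y-x)e^{-x^2/2v}$. By (8) its mean is $\bar x=v\psi_v(y)$. Since $f$ is bounded and continuous, $\nu$ has a mode $x_0$.

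By (A2), the derivative of $-\log\nu$ increases by at least $t-c_0$ over any interval of length $t$ in the support. It is nonnegative at points arbitrarily close to $x_0$ on the right. Therefore

$$\nu(x+t)\le\nu(x)\exp\{-t(x-x_0)-t^2/2+c_0t\},\qquad x\ge x_0,\ t\ge0, \tag{9}$$

and symmetrically on the left. Integration in $x$ shows that $\nu$ gives mass at most $2e^{-t^2/2+c_0t}$ to $\{|x-x_0|>t\}$. So $|\bar x-x_0|$ and the second and third central moments $\mu_2,\mu_3$ of $\nu$ are bounded.

Now $\psi_v'=1/v-\mu_2/v^2$ and $\psi_v''=\mu_3/v^3$. Also $\|\psi_v(Z)\|\le J(v)^{1/2}+C$. The heat equation gives $\partial_v\psi_v=\psi_v''/2-\psi_v\psi_v'$. These facts prove (i).

For (ii) we use Stein's kernel [15]. Where $\nu(x)>0$ put

$$h(x,y)=1-\frac1{v\,\nu(x)}\int_x^\infty(t-\bar x)\nu(t)\,dt,$$

and put $h=0$ elsewhere. The integral vanishes where $\nu$ does, so $(h\nu)'=\nu\,[\rho(y-x)-\psi_v(y)]$ on the whole line. This gives the stated derivative. For $x\ge x_0$, (9) bounds $v|1-h|$ by

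$$\int_0^\infty(x-x_0+t+C)\,e^{-t(x-x_0)-t^2/2+c_0t}\,dt\le C.$$

For $x<x_0$ use the integral over $(-\infty,x)$ instead.

For (iii) let $f^*$ be the convolution of $f$ with $e^{-|y|}/2$. Then $f^*(y+x)\ge e^{-|x|}f^*(y)$, so the divergence is at most $|x|+\log\int f^2/f^*$. Moreover

$$f^*(y)\ge\frac1{2e}\int_y^{y+1}f,\qquad f(y)\le\int_y^{y+1}(1+|\rho|)f.$$

By the Cauchy–Schwarz inequality, $\int f^2/f^*\le2e\int(1+|\rho|)^2f<\infty$. ∎

The second lemma concerns the design.

LEMMA 2. (i) *If $e$ is a random unit vector, jointly distributed with $a$, and $N\ge2$, then*
$$d^{-1}E\langle b,e\rangle^2\le2\beta_d(N)+2(\mathcal I(a;e)+1)/\log N.$$

(ii) *If (A4) holds and $b'$ is an independent copy of $b$, then $E|\langle b,b'\rangle|^3=o(d^2)$.*

PROOF. We use random coding. Let $e_1,\dots,e_N$ be copies of $e$, independent of each other and of $a$. Put $p_t(a)=P(\langle b,e_1\rangle^2>td\mid a)$. Since $1-(1-1/N)^N>1/2$,

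$$P(p_t(a)\ge1/N)\le2P\big(\max_k\langle b,e_k\rangle^2>td\big).$$

The event $\{\langle b,e\rangle^2>td,\ p_t(a)<1/N\}$ has probability at most $1/N$ under the product law. Its true probability is thus at most $(\mathcal I(a;e)+1)/\log N$. Adding the two bounds and integrating over $0<t<2$ proves (i).

For (ii) fix $t>0$ and put $p(a)=P(|\langle b,b'\rangle|>td\mid a)$. The same argument with $d^2$ copies of $b'$, followed by Markov's inequality, gives $P(p(a)\ge d^{-2})\le4\beta_d(d^2)/t^2\to0$. We have $|\langle b,b'\rangle|\le2d$ and $E[\langle b,b'\rangle^2\mid a]\le2d$. Hence

$$E|\langle b,b'\rangle|^3\le2td^2+8d+4d^2P(p(a)\ge d^{-2}).$$

Let $d\to\infty$ and then $t\to0$. ∎

The third lemma says that if $u$ is nearly normal, so is $\langle a,u\rangle$. It is essential that the error in (iii) is of the order of the *squared* distance from normality.

LEMMA 3. *Assume (A4). Let $(u,u^0)$ be independent of $a$, with $u^0\sim N(0,vI/d)$ and $\|u-u^0\|^2\le\phi\le C$. Put $V=\|u\|^2$ and $\xi=\langle a,u\rangle$.*

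(i) *There is a function $\xi^0$ of $(a,u^0)$, distributed as $N(0,v)$ and independent of $a$, with $\|\xi-\xi^0\|^2\le2\phi+o(1)$.*

(ii) *$E|1-\omega\ell|(1+\xi^2)\le C\phi+o(1)$.*

(iii) *If $|\chi'(x)|+|\chi''(x)|\le C(1+|x|)$ and $K\ge1$, then*
$$|E\chi(\xi)-E\chi(\xi^0)|\le C\big(|V-v|+K\phi+e^{-K^2/4}\big)+o(1).$$

PROOF. Take $\xi^0=d^{1/2}\langle a/|a|,u^0\rangle$, with a fixed unit vector in place of $a/|a|$ if $a=0$. Then

$$\xi-\xi^0=\langle a,u-u^0\rangle+(\ell^{1/2}-1)\xi^0,$$

and the last term tends to zero in mean square. This proves (i). Part (ii) follows from $\xi^2\le2(\xi^0)^2+2(\xi-\xi^0)^2$.

For (iii), treating $|t|\le1$ and $|t|>1$ separately, we find

$$|\chi(x+t)-\chi(x)-t\chi'(x)|\le Ct^2+C|x|\min(t^2,|t|)\le CKt^2+Cx^21\{|x|>K\}.$$

It remains to bound $E\chi'(\xi^0)\langle a,u-u^0\rangle$. Write $\chi'(x)=\alpha_0+\alpha_1x+r(x)$, with $r$ orthogonal to $1$ and $x$ under $N(0,v)$. Both $\alpha_1$ and $\|r(\xi^0)\|$ are bounded.

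The constant contributes zero because $Ea=0$. The linear term contributes

$$\alpha_1E\langle u^0,u-u^0\rangle+o(1)=\tfrac12\alpha_1\big(V-v-\|u-u^0\|^2\big)+o(1).$$

In the term containing $r$ we may replace $a$ by $b$ at a cost $o(1)$. That term is then at most $\phi^{1/2}\|E[b\,r(\xi^0)\mid u^0]\|$ in absolute value.

Expand the square of this norm with an independent copy $a'$ of $a$. Given $a,a'$, the two copies of $\xi^0$ are jointly normal with correlation $\langle a,a'\rangle/(|a||a'|)$. The Hermite expansion of $r$ starts at degree two. So the covariance of the two copies of $r(\xi^0)$ is at most $C$ times the squared correlation in absolute value. Thus

$$\|E[b\,r(\xi^0)\mid u^0]\|^2\le Cd^{-2}E|\langle b,b'\rangle|^3,$$

which tends to zero by Lemma 2. ∎

REMARK 1. By Lemma 1(i), a step of (4) satisfies $\|\theta-X_i\|^2\le(1+C/d)\|\theta-X_{i-1}\|^2+C/d$. Hence $\|\theta-X_i\|\le C$ for $i\le n$. Similarly, a step multiplies the mean square distance between two runs on the same data by at most $1+C/d$.

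We may therefore round each coordinate to a multiple of $d^{-3}$ after each step. This changes $X_n$ by $o(1)$ in mean square, and the rounded iterates have entropy $O(d\log d)$. If in addition we stop and report $0$ as soon as $|X_i|>d$, we obtain a procedure with $O(d\log d)$ bits. Stopping has probability $O(1/d)$ and adds at most $o(1)$ to the risk.

## 3. Optimization problem

The main estimate is the following. A sender knows a matrix $A$ and a receiver knows $\theta$. The receiver wants $A^Tz$, where $z$ depends on both and is spread over many directions from the sender's point of view. If the rows of $A$ are incompressible, a short message is of no use for this purpose.

LEMMA 4. *Let $\theta,T,D$ be random elements. Suppose that $D$ contains independent copies $a_1,\dots,a_B$ of $a$, jointly independent of $T$, and let $A$ have rows $b_i^T$. Let $U$ be a discrete function of $(T,D)$. Let $z=z(\theta,T,D)\in\mathbb R^B$ satisfy*
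$$|z|^2\le\lambda B,\qquad E[zz^T\mid T,D]\le\lambda I .$$
*Then for every $N\ge2$,*
$$\big\|E[A^Tz\mid\theta,T,U]\big\|^2\le6\lambda Bd\Big\{\beta_d(N)+\frac{\mathcal H(U)/B+\mathcal I(\theta;D\mid T)+B/2+1}{\log N}\Big\}.$$

PROOF. Write $\varphi(\theta,T,U)$ for the conditional expectation. Given $(T,D)$, draw $\theta_1,\dots,\theta_B$ independently from the conditional law of $\theta$. Let $\tilde z_k$ be $z(\theta_k,T,D)$ plus an independent $N(0,\lambda I)$ vector. Form the $B\times d$ matrix

$$M=B^{-1}\sum_{k\le B}\tilde z_k\,\varphi(\theta_k,T,U)^T .$$

Each $(\theta_k,T,D)$ has the law of $(\theta,T,D)$. Therefore

$$E\operatorname{tr}(A^TM)=E\langle A^Tz,\varphi\rangle=\|\varphi\|^2.$$

The summands of $M$ are independent given $(T,D)$, so

$$E|M|^2\le B^{-1}E\big[(|z|^2+\lambda B)|\varphi|^2\big]+E\big|E[z\varphi^T\mid T,D]\big|^2\le3\lambda\|\varphi\|^2 .$$

Here we applied to each coordinate $W$ of $\varphi$ the inequality $|E[zW\mid T,D]|^2\le\lambda E[W^2\mid T,D]$.

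Let $e_i$ be the unit vector in the direction of the $i$th row of $M$, or a fixed unit vector if that row vanishes. The Cauchy–Schwarz inequality and the last two displays give

$$\|\varphi\|^2\le3\lambda\sum_{i\le B}E\langle b_i,e_i\rangle^2. \tag{10}$$

The matrix $M$ is a function of $T$, $U$ and the pairs $(\theta_k,\tilde z_k)$. The $a_i$ are independent of each other and of $T$, and the pairs are independent given $(T,D)$. Hence

$$\sum_i\mathcal I(a_i;e_i)\le\mathcal I\big(D;U,(\theta_k,\tilde z_k)_{k\le B}\mid T\big)\le\mathcal H(U)+B\,\mathcal I(D;\theta_1,\tilde z_1\mid T).$$

Comparison with $N(0,\lambda I)$ shows that $\mathcal I(D;\tilde z_1\mid\theta_1,T)\le E|z|^2/(2\lambda)\le B/2$. Now apply Lemma 2(i) to each term of (10). ∎

THEOREM 1. *Suppose (A1) through (A4) hold. Then the risk of the TRM procedure (4) tends to $v(\tau)$. Every sequence of procedures with $m=o(d^2)$ bits satisfies*
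$$\liminf_{d\to\infty}E|\hat\theta-\theta|^2\ge v(\tau).$$

PROOF. Fix a sequence of procedures. By choosing a value of the seed we may take them to be nonrandomized. Run the rounded TRM process, without stopping, on the same data, and call it $X_i$. We shall follow two quantities together: the error of $X_i$, and the Fisher information which the two procedures have jointly retained.

*Step 1. An information inequality.* Fix an integer $L\ge2\tau$ and put $\varepsilon=\tau/L$. Divide the observations into blocks ending at $n_j=\lfloor jn/L\rfloor$.

Consider one block, of length $B\sim\varepsilon d$, and number its observations $1,\dots,B$. Let $D$ be its data. Let $X$ and $v$ be the values of $X_i$ and $v_i$ at its start. Put

$$u=\theta-X,\qquad \xi_i=\langle a_i,u\rangle,\qquad y_i=Y_i-\langle a_i,X\rangle=\xi_i+Z_i,\qquad w=\sum_{i\le B}\psi_v(y_i)b_i .$$

At the end of each block we enter three things in a record: the state of the given procedure, the TRM iterate, and the integer parts of the coordinates of $w$. Let $T_j$ be the whole record after $j$ blocks. Then $T_{j+1}=(T_j,U)$, where $U$ is a function of $(T_j,D)$. By (7) and Remark 1,

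$$\mathcal H(U)\le m+O(d\log d)=o(d^2).$$

Given the first $n_j$ observations, $\theta$ has a density proportional to $e^{-d|\theta|^2/2}\prod f(Y_i-\langle a_i,\theta\rangle)$. It is locally absolutely continuous on every line. In the original numbering, its logarithmic gradient is

$$\Sigma_j=-d\,\theta+\sum_{i\le n_j}a_i\rho(Z_i).$$

Define

$$s_j=E[\Sigma_j\mid\theta,T_j],\qquad \Lambda_j=d^{-2}\|s_j\|^2,\qquad V_j=\|\theta-X_{n_j}\|^2 .$$

Both $\Lambda_j$ and $V_j$ are at most $C$. Integration by parts shows that $\Sigma_j$ has mean zero given the observations. Also $E\langle\theta,\Sigma_j\rangle=-d$, because $E\rho(Z)=0$. So every square integrable function $\tilde\theta$ of $T_j$ satisfies

$$E\langle\theta-\tilde\theta,s_j\rangle=-d. \tag{11}$$

In particular, by the Cauchy–Schwarz inequality,

$$E|\hat\theta-\theta|^2\ge1/\Lambda_L. \tag{12}$$

Both assertions will follow from a bound on

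$$\Delta_j=|V_j-v_{n_j}|+(\Lambda_j-1/v_{n_j})^+ .$$

Note that $\Delta_0=0$.

From now on we drop the index $j$ and write $T',s',V',\Lambda',\Delta'$ for the values at $j+1$. Put $R=s/d+u/v$ and $\phi=\|R\|^2$. By (11),

$$\phi=\Lambda-2/v+V/v^2\le C\Delta. \tag{13}$$

Integration by parts given the observations shows that $(u,s)$ satisfies the hypothesis of the theorem of Gross and Talagrand. With $\sigma^2=v/d$ we get $\|u-u^0\|^2\le v^2\phi\le\phi$. Lemma 3 therefore applies to each $\xi_i$. Fix $K\ge1$.

*Step 2. The change of the error.* Put $g=v\psi_v$. The first step of the block changes the mean square error by

$$d^{-1}E\big[-2\omega\xi\,g(\xi+Z)+\omega\ell\,g(\xi+Z)^2\big]+O(d^{-5/2}).$$

Within the block the iterate stays within $C\varepsilon^{1/2}$ of $X$ in the norm $\|\cdot\|$. Indeed, each step has mean square at most $C/d$, and by (6) its conditional mean has norm at most $C/d$. By Lemma 1(i), the expectation above therefore varies by at most $C\varepsilon^{1/2}$ along the block.

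Lemma 3(ii) removes the weights $\omega$ and $\omega\ell$. What remains is $E\chi_1(\xi)$, where

$$\chi_1(x)=E[-2x\,g(x+Z)+g(x+Z)^2].$$

By Lemma 1(i) this function satisfies the hypothesis of Lemma 3(iii). By (8), $E\chi_1(\xi^0)=-v^2J(v)$. Thus

$$|V'-V+\varepsilon v^2J(v)|\le C\varepsilon\big(K\Delta+e^{-K^2/4}+\varepsilon^{1/2}\big)+o(1). \tag{14}$$

*Step 3. The change of the information.* Write $E'$ for expectation given $(\theta,T')$, and $\rho_i=\rho(Z_i)$. The pairs $(a_i,Z_i)$ of the block are independent of $\theta$ and of the past. Hence

$$E[\Sigma\mid\theta,T,D]=s, \tag{15}$$

and $s'=s+E'\sum_ia_i\rho_i$. The two terms are orthogonal. Replacing $a_i$ by $b_i$ changes the sum by a vector of mean square $BdJ(0)E\ell(1-\omega)=o(d^2)$. So

$$\Lambda'-\Lambda=d^{-2}\Big\|E'\sum_i b_i\rho_i\Big\|^2+o(1).$$

Let $A$ have rows $b_i^T$, and put $\zeta_i=\rho_i-\psi_v(y_i)$. Then $\sum b_i\rho_i=w+A^T\zeta$, and

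$$\Big\|E'\sum b_i\rho_i\Big\|^2=2E\Big\langle\sum b_i\rho_i,E'w\Big\rangle-\|E'w\|^2+\|E'A^T\zeta\|^2 .$$

The record contains the integer parts of $w$, so $\|w-E'w\|^2\le d$. We may thus replace $E'w$ by $w$ at a cost $O(d^{3/2})$.

Now expand the first two terms. The products with distinct indices have mean zero in the first term, and nonnegative mean in $\|w\|^2$. The products with equal indices give $Bd\,E\omega\ell\chi_2(\xi)$, where

$$\chi_2(x)=E[2\rho(Z)\psi_v(x+Z)-\psi_v(x+Z)^2].$$

Lemma 3 applies as before, and $E\chi_2(\xi^0)=J(v)$ by (8). Therefore

$$\Lambda'-\Lambda\le\varepsilon J(v)+C\varepsilon\big(K\Delta+e^{-K^2/4}\big)+d^{-2}\|E'A^T\zeta\|^2+o(1). \tag{16}$$

The term containing $\zeta$ measures what the record holds beyond the transformed observations. The next two steps show that it is small.

*Step 4. The vector $\zeta$ is spread out.* Fix $\eta\in(0,1)$. Approximate $\rho$ in $L^2(f)$ by a smooth compactly supported $\rho^*$. Let $\psi^*$ be $\psi_v$ clipped at a high level. The function $\psi_v-\psi^*$ has Lipschitz constant $C$, whatever the level. Also $E\psi_v(\xi^0+Z)^4\le3/v^2$ by (8).

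By Lemma 3(i) we can therefore arrange that $\zeta_i^*=\rho^*(y_i-\xi_i)-\psi^*(y_i)$ satisfies

$$\|\zeta_i-\zeta_i^*\|^2\le\eta+C\phi+o(1),\qquad|\zeta_i^*|\le\kappa,\qquad|\dot\zeta_i^*|\le\kappa . \tag{17}$$

The dot denotes the derivative in $\xi_i$ with $y_i$ fixed. The number $\kappa\ge1$ depends only on $\eta,f,\tau$.

Put $\lambda=\kappa^4/\eta^2$. Let $P$ be the spectral projection of $E[\zeta^*\zeta^{*T}\mid T,D]$ for the eigenvalues greater than $\lambda$. Then $|P|^2=\operatorname{tr}P\le\kappa^2B/\lambda$. We claim that $q=P\zeta^*$ satisfies

$$\|q\|^2\le CB(\phi+\eta+\varepsilon+o(1)). \tag{18}$$

Let $p$ be the density of $\theta$ given all observations through the present block. Put $h_i=h(\xi_i,y_i)$ and $\Gamma_{ik}=\langle b_i,a_k\rangle/d$. Given the observations, $P$ and the $y_k$ are constants.

By Lemma 1(ii), $p\,h_iq_i$ is locally absolutely continuous on every line. It is integrable, and so is its derivative in the direction $b_i/d$. The integral of that derivative is therefore zero. We compute it by the product rule, use (15), and substitute $s/d=R-u/v$. Summing over $i$ gives

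$$E\sum_iq_i(\zeta_i^*+r_i)=-E\sum_{i,k}h_iP_{ik}\Gamma_{ik}\dot\zeta_k^*, \tag{19}$$

where

$$r_i=(\omega_i\ell_i\zeta_i-\zeta_i^*)+h_i\Big\{\omega_i(\ell_i-1)\frac{\xi_i}{v}+\langle b_i,R\rangle+\sum_{k\ne i}\Gamma_{ik}\rho_k\Big\}.$$

Since $R$ is independent of $a_i$, we have $\|\langle b_i,R\rangle\|^2\le\phi$. For $k\ne i$ we have $E\Gamma_{ik}^2\le1/d$, so the last sum has mean square at most $J(0)B/d$. The other terms are bounded by (17) and Lemma 3(ii). Hence

$$\|r\|^2\le CB(\phi+\eta+\varepsilon+o(1)).$$

Also $E|\Gamma|^2\le5B$. The right side of (19) is thus at most $C\kappa E(|P||\Gamma|)\le C\kappa^2B\lambda^{-1/2}=C\eta B$. Since $\langle q,\zeta^*\rangle=|q|^2$, we get $\|q\|^2\le\|q\|\|r\|+C\eta B$. This proves (18).

*Step 5. Application of Lemma 4.* Let $G=AA^T/d$, and let $\Pi$ be its spectral projection for $[0,2]$. Write

$$\zeta=(\zeta-\zeta^*)+(I-\Pi)\zeta^*+\Pi q+z,\qquad z=\Pi(I-P)\zeta^* .$$

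For the first term, (7) and (17) give $\|A^T(\zeta-\zeta^*)\|^2\le CBd(\phi+\eta+o(1))$.

For the second, note that $x\le2(x-1)^2$ when $x\ge2$. The $i$th coordinate of $(G-I)\zeta^*$ is

$$(\omega_i\ell_i-1)\zeta_i^*+d^{-1}\Big\langle b_i,\sum_{k\ne i}b_k\zeta_k^*\Big\rangle,$$

and $b_i$ is independent of the sum. By (7),

$$\|A^T(I-\Pi)\zeta^*\|^2\le2d\,\|(G-I)\zeta^*\|^2\le CBd(\kappa^2\varepsilon+o(1)).$$

For the third, $\|A^T\Pi q\|^2\le2d\|q\|^2$, and (18) applies.

The fourth term satisfies the hypotheses of Lemma 4, since $\Pi$ and $P$ are functions of $(T,D)$. Compare the law of $D$ given $(\theta,T)$ with the law under which the $y_i$ have density $f^*$ and are independent of each other and of the design. Lemma 1(iii) gives $\mathcal I(\theta;D\mid T)\le CB$.

Take $N=\lceil\exp(\varepsilon^{1/2}d)\rceil$ and put

$$\delta(\varepsilon)=\varepsilon^{1/2}+\limsup_{d\to\infty}\beta_d(N).$$

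By (A4) and a diagonal argument, $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. Since $\mathcal H(U)/B=o(d)$, Lemma 4 gives $\|E'A^Tz\|^2\le C\lambda Bd(\delta(\varepsilon)+o(1))$. Collecting the four terms,

$$d^{-2}\|E'A^T\zeta\|^2\le C\varepsilon\big(\phi+\eta+\lambda\delta(\varepsilon)\big)+o(1). \tag{20}$$

*Step 6. Conclusion.* By (3), over one block $v$ changes by $-\varepsilon v^2J(v)$ and $1/v$ changes by $\varepsilon J(v)$, up to $O(\varepsilon^2)+o(1)$. Hence (13), (14), (16) and (20) give

$$\Delta'\le(1+CK\varepsilon)\Delta+C\varepsilon\big(e^{-K^2/4}+\eta+\lambda\delta(\varepsilon)\big)+o(1).$$

After $L$ blocks,

$$\limsup_{d\to\infty}\Delta_L\le Ce^{CK}\big(e^{-K^2/4}+\eta+\lambda\delta(\varepsilon)\big).$$

The constant $C$ does not depend on $K$, $\eta$ or $\varepsilon$, and $\lambda$ does not depend on $\varepsilon$. The right side is made arbitrarily small by choosing first $K$ large, then $\eta$ small, and then $L$ large.

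The risk $V_L$ of the rounded TRM procedure does not depend on these choices, so it tends to $v(\tau)$. By Remark 1 the same holds for (4). The lower bound follows from (12). ∎

## 4. Compressible designs

Assumption (A4) cannot be weakened.

THEOREM 2. *Let the errors be $N(0,\sigma^2)$, $\sigma>0$, and assume (A3). Then the risk of (4) tends to $v(\tau)$. If (A4) fails, there is a sequence of procedures with $o(d^2)$ bits for which*
$$\liminf_{d\to\infty}E|\hat\theta-\theta|^2<v(\tau).$$

PROOF. Put $\gamma_i=v_{i-1}/(v_{i-1}+\sigma^2)$ and $Q_i=I-\gamma_ib_ib_i^T/d$. The $\gamma_i$ are bounded away from 0 and 1, and the $Q_i$ are contractions. For the process (4) let $u_i=\theta-X_i$ and $\Omega_i=d\,E[u_iu_i^T\mid a_1,\dots,a_i]$. Then $\Omega_0=I$ and

$$\Omega_i=Q_i\Omega_{i-1}Q_i+\gamma_i^2\sigma^2b_ib_i^T/d. \tag{21}$$

Since $\gamma_i(2+\sigma^2)\le2$, induction gives $0\le\Omega_i\le I$.

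*The risk of (4).* Let $F_i=E\Omega_i-v_iI$. We have $v_{i-1}-v_i=\gamma_iv_{i-1}/d+O(d^{-2})$, so (21) gives

$$F_i=E[Q_iF_{i-1}Q_i]+\frac{\gamma_iv_{i-1}}d\,E\big[\{1-\omega+\gamma_i\omega(\ell-1)\}aa^T\big]+O(d^{-2})I .$$

The last two terms have trace norm $o(1)$. Hence $F_i$ has trace norm $o(d)$, uniformly in $i\le n$. This proves the first assertion. As $-I\le F_i\le I$, it also gives $\|F_{i-1}b_i\|^2=o(d)$.

*The stored labels.* Suppose (A4) fails. Along a subsequence, to which we restrict attention, there are $e^{o(d)}$ unit vectors $e_k$ with $E\max_k\langle b,e_k\rangle^2\ge cd$. Here and below $c$ denotes positive constants which may depend on the design.

Enlarge the set by the vectors $-e_k$. Let $\iota(a)$ be the first index which maximizes $\langle b,e_k\rangle$, and put $\hat b=E[b\mid\iota]$. Then $E|\hat b|\ge E\langle b,e_\iota\rangle\ge cd^{1/2}$. Thus

$$E|\hat b|^2\ge cd,\qquad|\hat b|^2\le2d,\qquad E\hat b\hat b^T\le I. \tag{22}$$

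Take $0<\varepsilon\le\tau/2$ and $n'=n-\lfloor\varepsilon d\rfloor$. Run (4) up to time $n'$ and store the labels $\iota_1,\dots,\iota_{n'}$. They occupy $o(d^2)$ bits and determine the matrix

$$H=E[\Omega_{n'}\mid\iota_1,\dots,\iota_{n'}]-v_{n'}I .$$

We have $-I\le H\le I$ and $E\operatorname{tr}H=o(d)$. We claim that for large $d$, with $c$ independent of $\varepsilon$,

$$\mu:=d^{-1}E|H|^2\ge c. \tag{23}$$

Fix $i\le n'$. Expand (21) and use $\|F_{i-1}b_i\|^2=o(d)$. The difference $E\Omega_i-E\Omega_{i-1}$ has operator norm $O(1/d)$. We obtain

$$E[\Omega_i\mid a_i]-E\Omega_i=-\gamma_iv_{i-1}b_ib_i^T/d+W_i,$$

where the operator norm of $W_i$ has mean $o(1)$, uniformly in $i$.

Let $Q=Q_{n'}\cdots Q_{i+1}$, which is independent of $a_1,\dots,a_i$. By (21),

$$E[\Omega_{n'}\mid a_i]-E\Omega_{n'}=E\big[Q\,(E[\Omega_i\mid a_i]-E\Omega_i)\,Q^T\mid a_i\big].$$

Also $E\hat b_i^TF_{n'}\hat b_i=o(d)$ by (22). Therefore

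$$d^{-1}E\hat b_i^TH\hat b_i=-\gamma_iv_{i-1}\,d^{-2}E(\hat b_i^TQb_i)^2+o(1).$$

The matrices $EQ_k$ commute, so $EQ\ge(1-1/d)^nI$. Hence $E\hat b_i^TQb_i=E\hat b_i^T(EQ)\hat b_i\ge cd$. By Jensen's inequality the last display is at most $-c$.

So $M=\sum_{i\le n'}\hat b_i\hat b_i^T/d$ satisfies $E\operatorname{tr}(HM)\le-cd$. By (22), $E|M|^2\le4n+n^2/d\le Cd$. The Cauchy–Schwarz inequality proves (23).

*The improved procedure.* Write $v=v_{n'}$ and $\gamma=\gamma_{n'+1}$. For $0<t\le1$ define

$$\hat\theta=X_{n'}+d^{-1}(\gamma I+tH)\sum_{i>n'}\big(Y_i-\langle a_i,X_{n'}\rangle\big)b_i .$$

Apart from the labels this needs two stored vectors. They may be rounded as in Remark 1 at a cost $o(1)$ in risk.

Given the labels, $u_{n'}$ has second moment matrix $(vI+H)/d$. Let $b$ be independent of $H$, and put $x=b^THb/d$. Expanding the square gives

$$\begin{aligned}E|\hat\theta-\theta|^2=v&-2\varepsilon d^{-1}E\operatorname{tr}[(\gamma I+tH)(vI+H)]\\&+\varepsilon E[(v+\sigma^2+x)(\gamma^2+2\gamma tx)]+O(\varepsilon t^2+\varepsilon^2)+o(1).\end{aligned}$$

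Here $Ex=o(1)$ and $Ex^2\le E\ell|Hb|^2/d\le\mu+o(1)$. Moreover $v-\varepsilon\gamma v=v(\tau)+O(\varepsilon^2)+o(1)$. Hence

$$E|\hat\theta-\theta|^2\le v(\tau)-2\varepsilon t(1-\gamma)\mu+C\varepsilon t^2+C\varepsilon^2+o(1).$$

By (23) it suffices to choose $t$ small and then $\varepsilon$ small. ∎

Call (4) *optimal* if no sequence of procedures with $o(d^2)$ bits has a risk smaller by a fixed amount for infinitely many $d$. Theorems 1 and 2 give the following.

COROLLARY. *For a design satisfying (A3), the following are equivalent:*

(a) *the design is incompressible;*

(b) *(4) is optimal for every $\tau$ and every $f$ satisfying (A1) and (A2);*

(c) *(4) is optimal for one value of $\tau$ and one centered normal error law.*

EXAMPLES. (i) *Sub-Gaussian designs.* Suppose (A3) holds and, for a fixed $c$, $E\exp(\langle a,e\rangle^2/c)\le2$ for all unit vectors $e$. Jensen's inequality gives $\beta_d(N)\le c\log(2N)/d$. So Theorem 1 applies, whatever the dependence among the coordinates.

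(ii) *Independent coordinates.* Let the coordinates be independent with a fixed common law of mean zero and variance one. The law of large numbers gives (A3). By truncating and recentering, $a$ is the sum of a sub-Gaussian vector and a vector of mean square at most $\eta d$, with $\eta$ arbitrarily small. So (A4) holds, and no higher moment is needed.

(iii) *Sparse and structured designs.* Let the coordinates be independent, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to zero otherwise, where $pd\to\infty$. If $p$ stays away from zero, (i) applies. If $p\to0$, then with probability tending to one $a$ lies in a set of $e^{o(d)}$ points, and Theorem 2 applies. It also applies to a randomly chosen and randomly signed row of a Hadamard matrix, and to the Kronecker product of two independent vectors of $d^{1/2}$ random signs.

(iv) *Error laws.* Assumptions (A1) and (A2) hold for every strongly unimodal density with finite Fisher information. This includes the four examples of [3]: the normal, double exponential, logistic and Huber densities. They also hold for the Cauchy and Student densities, and for all finite mixtures of normal densities.

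(v) *Normal errors.* Equation (3) integrates to

$$\tau=\sigma^2(1/v-1)+\log(1/v).$$

For the designs in (ii), the Marchenko–Pastur law shows that the Bayes estimator with unlimited memory reaches risk $v$ at $\tau=\sigma^2(1/v-1)+1-v$. The restriction to subquadratic memory thus costs, to first order, exactly $d\{\log(1/v)-1+v\}$ observations.

REMARK 2. By (8) and Fatou's lemma, $J(v)\to J(0)$ as $v\to0$. Hence $\tau v(\tau)\to1/J(0)$ as $\tau\to\infty$. In this limit the transformation in (4) becomes $-f'/f$ and the gain becomes $1/(iJ(0))$. These are the optimal transformation and gain of [3] for unit slope.

## 5. A minimax result

The prior can be replaced by a pilot estimate. Let $\theta\in\mathbb R^d$ be arbitrary. Suppose $X_0\sim N(\theta,I/d)$ is observed independently of the data (1), and may be consulted at every step without charge to the memory.

THEOREM 3. *Suppose (A1) through (A4) hold. The process (4), started at $X_0$, has a risk which does not depend on $\theta$ and tends to $v(\tau)$. Every sequence of procedures with $o(d^2)$ bits satisfies*
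$$\liminf_{d\to\infty}\ \sup_\theta E_\theta|\hat\theta-\theta|^2\ge v(\tau).$$

PROOF. For every $\theta$, the errors $\theta-X_i$ have the same law as in Theorem 1. This gives the first assertion.

For the second, fix $w\in(0,1)$ and give $\theta$ the centered normal prior with covariance $wI/((1-w)d)$. Then $\theta-wX_0$ is $N(0,wI/d)$ and is independent of $X_0$. Subtract $\langle a_i,wX_0\rangle$ from $Y_i$ and divide by $w^{1/2}$. We obtain the model (1) with errors $w^{-1/2}Z_i$, in which $X_0$ is a random seed.

Apply Theorem 1 and undo the scaling. The lower limit of the Bayes risk is at least the value at $\tau$ of the solution of (3) with initial value $w$. This value tends to $v(\tau)$ as $w\to1$. ∎
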